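\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\numberwithin{theorem}{section}
\numberwithin{proposition}{section}
\numberwithin{lemma}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Tmin}{T^{\min}}
\newcommand{\Tmax}{T^{\max}}

\begin{document}

\title{From Feasibility to Stability in Matching with Diversity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the model of school choice with diversity constraints of Aziz, Gaspers, Sun and Walsh, students have several types, schools impose hard minimum and maximum quotas on types, and a pair can block only if the whole outcome remains feasible. We ask for which systems of types every feasible instance has a stable outcome. Preferences are strict, and only mutually acceptable contracts may be used. We show that the guarantee holds exactly when any two types are nested, or are disjoint, or carry only minimum quotas and together cover all students. In that case any feasible outcome can be turned into a stable one in polynomial time. For every other fixed type system, deciding whether a stable outcome exists is NP-complete even when a feasible outcome is given. In particular, minimum quotas on just two types can rule out stability in a feasible instance. We also show that, when students rank fixed sets of acceptable schools, a deterministic stable and strategy-proof mechanism exists in every feasible market exactly when any two types are nested or disjoint.
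\end{abstract}

\section{Introduction}

Schools are often required to admit at least, or at most, a given number of students of certain types. \citeauthorsfix
Aziz, Gaspers, Sun and Walsh~\cite{AGSW} study such requirements as hard constraints, with each student counting towards all of her types. Under their stability concept, a student and a school block an outcome only if the outcome is still feasible after the student moves. So a student cannot abandon a school that needs her for a minimum quota.

They identify two difficulties. With minimum quotas alone, it is NP-complete to decide whether a \emph{feasible} outcome exists. With maximum quotas alone, feasibility is trivial, but it is NP-complete to decide whether a \emph{stable} outcome exists, even for two types. This suggests that minimum quotas obstruct feasibility while maximum quotas obstruct stability. We ask how far that is true: \emph{when does the existence of a feasible outcome imply the existence of a stable one?}

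Two lines of work bear on this question. The first uses stability concepts under which disjoint types, or even a single minimum quota, can leave a feasible instance without a stable outcome~\cite{EHYY,Tom,KLNN}. When the school that a student leaves is ignored, Huang~\cite{Huang} showed that existence can be decided in polynomial time for laminar types and is NP-hard otherwise. His positive result extends to matroids and generalized polymatroids~\cite{FK,Yokoi}. Chen, Ganian and Hamm~\cite{CGH} proved $\Sigma_2^{\mathrm P}$-completeness for unrestricted types, with hardness also under the concept of~\cite{AGSW}, and classified the complexity by numerical parameters. For reserves, which bind only as far as applicants are available, overlapping types create complementarities~\cite{SY}. Ayg\"un and Turhan~\cite{AT} obtain a stable and strategy-proof mechanism for laminar reserves, and show that two crossing reserves can destroy stability with respect to choice rules.

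The second line of work is closest to ours. Krishnaa, Limaye, Nasre and Nimbhorkar~\cite{KLNN} introduced \emph{relaxed stability} and showed that feasibility guarantees it when each school has one minimum quota on its total enrolment. As formulated in~\cite{NNR}, this is the concept of~\cite{AGSW} with a single type shared by everyone. There are extensions to ties and many-to-many markets~\cite{NNR}, and to matroid constraints when the number of filled critical positions must be maximum~\cite{Csaji}. To our knowledge, existence under several interacting minimum quotas at a school has not been determined.

\paragraph{Contributions}
We answer the question for every \emph{type system}. A type system specifies which combinations of types may occur and which kinds of quota each type may carry. Two types \emph{partially overlap} if they are neither nested nor disjoint. They \emph{clash} if they partially overlap and, in addition, one of them may carry a maximum quota or a student may have neither type. A system is \emph{laminar} if no two types partially overlap. Table~\ref{tab:summary} shows our results.

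\begin{table}[h]
\centering
\caption{Results for a fixed type system. Preferences are strict, all contracts are acceptable, and mechanisms are deterministic.}
\label{tab:summary}
\small
\begin{tabular}{p{0.19\textwidth}p{0.2\textwidth}p{0.28\textwidth}p{0.27\textwidth}}
\toprule
type system & feasibility implies stability & deciding whether a stable outcome exists & stable strategy-proof mechanism in every feasible market\\
\midrule
laminar & yes & polynomial time & yes\\[2pt]
clash-free, not laminar & yes & NP-complete; trivial given a feasible outcome & no\\[2pt]
with a clash & no & NP-complete even given a feasible outcome & no\\
\bottomrule
\end{tabular}
\end{table}

The boundary for existence is thus not laminarity. Suppose that each school must admit minimum numbers of speakers of two languages, and that some students are bilingual. If every student speaks at least one of the two, then feasibility is NP-complete, yet every feasible instance has a stable outcome. The guarantee fails once students who speak neither language are allowed.

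This failure does not follow from the known examples for reserves. The complementarity there comes from a student with both types who replaces two others, and under the present concept she is then unable to leave. Our counterexample has 23 students and 7 schools. By contrast, the failure for two maximum quotas is due to~\cite{AGSW,CGH}, and we include it for completeness.

\section{Model}

\subsection*{School choice with diversity constraints}

We follow~\cite{AGSW}. An instance has a set $S$ of students, a set $C$ of schools, a set $T$ of types and a set $\mathcal X\subseteq S\times C$ of contracts. We assume throughout that every contract is acceptable to both parties, so every outcome is individually rational. Each student has a strict preference ordering, and each school a strict priority ordering, over their possible partners.

Student $s$ has a type vector $\tau_s\in\{0,1\}^T$, and $S^t$ denotes the set of students of type $t$. School $c$ has a capacity $q_c$, minimum quotas $\underline\eta_c^t$ and maximum quotas $\overline\eta_c^t$. A set $Y\subseteq S$ is \emph{admissible} for $c$ if
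\[
|Y|\le q_c\qquad\text{and}\qquad \underline\eta_c^t\le |Y\cap S^t|\le\overline\eta_c^t\quad\text{for all }t\in T .
\]
Let $\F_c$ be the family of admissible sets. We write $Y+s$ for $Y\cup\{s\}$ and $Y-s$ for $Y\setminus\{s\}$.

An outcome is a set $X\subseteq\mathcal X$, and $S_c(X)$ is the set of students it assigns to $c$. It is \emph{feasible} if each student has at most one contract and $S_c(X)\in\F_c$ for every $c$. An instance is feasible if it has a feasible outcome.

Fix a feasible outcome $X$. A student $s$ at school $c$ is \emph{needed} if $S_c(X)-s\notin\F_c$. All other students, including the unmatched ones, are \emph{free}. For $(s,c)\in\mathcal X\setminus X$, student $s$ \emph{can enter} $c$ if $(S_c(X)\setminus S')+s\in\F_c$ for some possibly empty set $S'\subseteq S_c(X)$ of students with lower priority than $s$. In these terms, Definition~1 of~\cite{AGSW} reads as follows.

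\begin{definition}[Stability]
A contract $(s,c)\notin X$ blocks a feasible outcome $X$ if $s$ is free, prefers $c$ to her assignment, and can enter $c$. A feasible outcome is stable if no contract blocks it.
\end{definition}

A \emph{market} is an instance without the students' preferences. Feasibility depends only on the market. A \emph{mechanism} for a market maps each profile of reports to an outcome, where a student's report is a strict ranking of the schools with which she has a contract. The mechanism is \emph{stable} if its outcome is always stable for the reported profile. It is \emph{strategy-proof} if no student can ever obtain a better assignment by misreporting.

\subsection*{Type systems}

A \emph{type system} $\Sigma$ consists of a finite set of types $T=\Tmin\cup\Tmax$, where the two parts may intersect, and a set $V\subseteq\{0,1\}^T$. A \emph{$\Sigma$-instance} is an instance in which every type vector lies in $V$, $\underline\eta_c^t=0$ for $t\notin\Tmin$, and $\overline\eta_c^t=q_c$ for $t\notin\Tmax$. We define $\Sigma$-markets in the same way.

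\begin{definition}[Clash]
Two types \emph{partially overlap} if the projection of $V$ to their two coordinates contains $10$, $01$ and $11$. They \emph{cross} if it also contains $00$. They \emph{clash} if they cross, or if they partially overlap and at least one of them is in $\Tmax$. A type system is \emph{laminar} if no two types partially overlap, and \emph{clash-free} if no two types clash.
\end{definition}

\begin{theorem}\label{thm:main}
Fix a type system $\Sigma$.
\begin{enumerate}
\item Every feasible $\Sigma$-instance has a stable outcome if and only if $\Sigma$ is clash-free. In that case a stable outcome can be computed from any feasible outcome in polynomial time.
\item Deciding whether a $\Sigma$-instance has a stable outcome is in P if $\Sigma$ is laminar, and NP-complete otherwise. If $\Sigma$ has a clash, the problem remains NP-complete when a feasible outcome is part of the input.
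\item Every feasible $\Sigma$-market has a stable and strategy-proof mechanism if and only if $\Sigma$ is laminar.
\end{enumerate}
\end{theorem}

We prove part~1 in Sections~\ref{sec:pos} and~\ref{sec:neg}, part~2 in Section~\ref{sec:complexity}, and part~3 in Section~\ref{sec:sp}. Each of our negative constructions imposes quotas on only two types. There, a student ``of type $10$'' has some fixed vector of $V$ with projection $10$, and similarly for $01$, $11$ and $00$. Quotas that are not mentioned are trivial, and priorities that are not mentioned are arbitrary.

\section{Transformation from Feasible Outcomes to Stable Outcomes}\label{sec:pos}

In this section we show that feasibility implies stability for clash-free systems. The only property of the quotas that we use is the following exchange property of a family $\F$ of sets.
\begin{quote}
(E)\quad For all $Y,Y'\in\F$ and $s\in Y'\setminus Y$, either $Y+s\in\F$, or $Y+s-x\in\F$ for some $x\in Y\setminus Y'$.
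\end{quote}
This is one half of the exchange axiom for generalized matroids. The other half, which concerns removing an element, can fail here. For example, if $s_1,s_2,s_3$ have types $10,01,11$ and both minimum quotas are $1$, then $s_3$ can neither be removed from $\{s_3\}$ nor be replaced by a single member of $\{s_1,s_2\}$. The next two lemmas adapt standard arguments on laminar and cross-free families (see~\cite{Frank}).

\begin{lemma}\label{lem:exchange}
Let $\F$ consist of the subsets of a finite set $E$ that obey given lower bounds on the sizes of their intersections with the members of a family $\mathcal A$, and given upper bounds for the members of a family $\mathcal B$. Suppose that
\begin{enumerate}
\item[i)] any member of $\mathcal B$ and any member of $\mathcal A\cup\mathcal B$ are nested or disjoint, and
\item[ii)] any two members of $\mathcal A$ are nested, are disjoint, or have union $E$.
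\end{enumerate}
Then $\F$ satisfies \textup{(E)}. In particular, if $\Sigma$ is clash-free, then every family $\F_c$ of a $\Sigma$-instance satisfies \textup{(E)}.
\end{lemma}

\begin{proof}
We may take the bounds to be integers. Let $Y,Y'\in\F$ and $s\in Y'\setminus Y$, and suppose $Y+s\notin\F$. Call a member of $\mathcal A$ or $\mathcal B$ \emph{tight} if $Y$ meets the corresponding bound with equality. Some tight member of $\mathcal B$ contains $s$. By i) these members form a chain; let $B$ be the smallest.

Let $\mathcal A_0$ consist of the tight members of $\mathcal A$ that intersect $B$ and do not contain $s$. By i), each of them is contained in $B$. No two of them have union $E$, since both miss $s$. So by ii) the maximal members $A_1,\dots,A_k$ of $\mathcal A_0$ are pairwise disjoint. For $R=B\setminus(A_1\cup\dots\cup A_k)$ we get
\[
|Y'\cap R|=|Y'\cap B|-\sum_i|Y'\cap A_i|\le |Y\cap B|-\sum_i|Y\cap A_i|=|Y\cap R| .
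\]
As $s\in R\cap(Y'\setminus Y)$, there is some $x\in R\cap(Y\setminus Y')$.

The set $Y+s-x$ violates no upper bound, because every tight member of $\mathcal B$ containing $s$ contains $x$. It violates no lower bound, because a tight member of $\mathcal A$ containing $x$ but not $s$ would belong to $\mathcal A_0$, contradicting $x\in R$.

For the last claim, take $E=S$, $\mathcal A=\{S^t: t\in\Tmin\}$ and $\mathcal B=\{S^t:t\in\Tmax\}\cup\{S\}$. \qed
\end{proof}

\begin{lemma}\label{lem:matroid}
Let $\F$ be a non-empty family of subsets of a finite set that satisfies \textup{(E)}. Then the subsets of members of $\F$ are the independent sets of a matroid. Moreover, if $Y\in\F$ and $Y+s\notin\F$, then $\{x\in Y+s: Y+s-x\in\F\}$ is a circuit of this matroid.
\end{lemma}

\begin{proof}
Call the members of $\F$ of maximum size \emph{bases}. Applied to two bases, (E) is the basis exchange axiom for their complements. By duality, they are the bases of a matroid. Given $Y\in\F$, choose a base $Z$ with $|Z\cap Y|$ maximum. If there were some $s\in Y\setminus Z$, then (E) would give a base $Z+s-x$ with $x\notin Y$, contradicting this choice. So $Y\subseteq Z$, which proves the first claim.

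Now let $Y\in\F$ and $Y+s\notin\F$. If $Y+s$ were contained in a base $Z$, then (E) would fail for $Y$ and $Z$. So $Y+s$ contains a unique circuit $K$, and for $x\in Y+s$ the set $Y+s-x$ is independent exactly when $x\in K$. It remains to show that these sets are in $\F$. This is clear for $x=s$. For $x\in K-s$, take a base $Z\supseteq Y+s-x$. Then $Y\setminus Z=\{x\}$, and (E) gives $Y+s-x\in\F$. \qed
\end{proof}

Our algorithm treats the students of a given feasible outcome as placeholders, who yield to any proposing student and then start proposing themselves. This idea is taken from Krishnaa et al.~\cite{KLNN}, who use it for one minimum quota per school. We combine it with the matroid form of deferred acceptance due to Fleiner~\cite{Fleiner}.

Start with a feasible outcome $X$, and mark every matched student as a \emph{placeholder}. Then apply the following two steps in any order until neither applies.
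\begin{description}
\item[Release.] Take a placeholder who is free, unmatch her and remove her mark.
\item[Propose.] Take an unmatched student $s$ who has not yet proposed to all of her schools. She proposes to the best school $c$ to which she has not yet proposed. Let $Y=S_c(X)$. If $Y+s\in\F_c$, assign $s$ to $c$. Otherwise let
\[
K=\{x\in Y+s: Y+s-x\in\F_c\}.
\]
If $K$ contains a placeholder, let $x$ be one and remove her mark. If not, let $x$ be the student of lowest priority in $K$, and say that $c$ \emph{rejects} $x$. In both cases $c$ now holds $Y+s-x$, and $x$ is unmatched.
\end{description}

\begin{proposition}\label{prop:pos}
If every family $\F_c$ satisfies \textup{(E)}, then the algorithm turns any feasible outcome into a stable outcome in at most $|S|+|\mathcal X|$ steps.
\end{proposition}

\begin{proof}
Every step preserves feasibility. Marks are never restored and proposals are never repeated, which bounds the number of steps.

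Let $M_c$ be the matroid that Lemma~\ref{lem:matroid} associates with $\F_c$. At any moment, let $H_c(r)$ be the set of unmarked students at $c$ who have higher priority than $r$. We claim that once $c$ has rejected $r$, the set $H_c(r)$ always spans $r$ in $M_c$.

When $c$ rejects $x$, the set $K$ is a circuit and $K-x\subseteq H_c(x)$ after the step. So the claim holds for $x$ at that moment. For a student $r$ rejected earlier, the set $H_c(r)$ loses a member only when $c$ rejects some $x\in H_c(r)$. After that step $K-x\subseteq H_c(r)$, so $H_c(r)$ still spans $x$ and hence still spans $r$. This proves the claim.

Consider the final outcome, and let $s$ be a free student who prefers $c$ to her assignment. She is not a placeholder, since no release is possible. So she has proposed to $c$ and has been rejected. By the claim, $H_c(s)+s$ is dependent and is therefore contained in no admissible set. Thus $s$ cannot enter $c$. \qed
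\end{proof}

Each step takes polynomial time, so Lemma~\ref{lem:exchange} and Proposition~\ref{prop:pos} give the positive half of Theorem~\ref{thm:main}(1). The number of types may be part of the input here, and different schools may use different clash-free systems.

\section{Feasible Instances without Stable Outcomes}\label{sec:neg}

If two types clash, then after possibly swapping them we are in one of three cases:
\begin{enumerate}
\item[(a)] they partially overlap and both are in $\Tmax$;
\item[(b)] they partially overlap, the first is in $\Tmin$ and the second is in $\Tmax$;
\item[(c)] they cross and both are in $\Tmin$.
\end{enumerate}
We give a feasible instance without a stable outcome in each case.

\subsection*{Clashes that involve a maximum quota}

\begin{proposition}\label{prop:ab}
In cases \textup{(a)} and \textup{(b)}, some feasible $\Sigma$-instance has no stable outcome.
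\end{proposition}

\begin{proof}
For case (a) we use a gadget from~\cite{AGSW,CGH}. School $c$ has capacity $2$ and maximum quotas $(1,1)$, and school $o$ has one seat. Types and orderings are as follows.
\[
\begin{array}{lll}
s_1\ (01): o\ \, c\qquad & s_2\ (10): c\ \, o\qquad & s_3\ (11): c\\
c: s_1\ s_3\ s_2 & o: s_2\ s_1 &
\end{array}
\]
The empty outcome is feasible. Consider a stable outcome. If $s_3$ is at $c$, she is alone there. Then $s_2$ is at $o$, and $(s_1,c)$ blocks. If $s_3$ is not at $c$, then $s_1$ is at $c$, as otherwise $s_3$ could enter. Then $s_2$ is also at $c$, and $(s_1,o)$ blocks.

For case (b), school $c$ has capacity $2$, minimum quota $1$ for the first type and maximum quota $1$ for the second. Schools $o_1$ and $o_2$ have one seat each.
\[
\begin{array}{llll}
s_1\ (10): o_1\ c\quad & s_2\ (11): c\quad & s_3\ (01): o_1\ c\ \, o_2\quad & s_4\ (10): o_2\ o_1\\
c: s_1\ s_3\ s_2 & o_1: s_4\ s_1\ s_3\quad & o_2: s_3\ s_4 &
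\end{array}
\]
The outcome $\{(s_2,c)\}$ is feasible. Consider a stable outcome.

Suppose that $s_1$ is not at $c$. Then $c$ holds exactly $s_2$. Since $s_1$ can enter $c$, she is at $o_1$. Hence $s_3$ is at $o_2$, and $(s_4,o_1)$ blocks.

Suppose that $s_1$ is at $c$. Since $\{s_1,s_3\}$ is admissible and $s_3$ has priority over $s_2$, student $s_3$ is at $o_1$ or $c$. Hence $s_4$ is at $o_2$, and so $s_3$, who is never needed, is at $o_1$. Then $s_2$ is at $c$. Now $s_1$ is free, and $(s_1,o_1)$ blocks. \qed
\end{proof}

\subsection*{Two crossing minimum quotas}

The instance for case (c) is given in Table~\ref{tab:cross}. It is built around one student $p$ who has both types and prefers school $d$ to school $c$. If she is at $d$, a hub $h$ becomes overcrowded and sends enough students to $d$ to displace her. If she is at $c$, the hub has room to spare and draws students away from $c$, until $c$ no longer needs her. The position of $p$ alone changes the load on the hub too little to have either effect. The schools $m^i$ and $o^i$ amplify the change: when the hub sends two students to $m^i$, it receives three in return.

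\begin{table}[t]
\centering
\caption{The instance for case (c), where $i\in\{1,2\}$. The symbol $W$ stands for $w$ and the six students $f^i_k$, in any order.}
\label{tab:cross}
\small
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|c|c}
student & type & preference\\ \hline
$p$ & $11$ & $d\ \ c$\\
$z_0,\ z_1,\ z_2$ & $00,\ 10,\ 01$ & $h\ \ d$\\
$l_1,\ l_2$ & $10,\ 01$ & $c$\\
$x_1,\ x_2$ & $00,\ 00$ & $h\ \ c$\\
$w$ & $00$ & $c\ \ h$\\
$g^i_1,\ g^i_2$ & $00,\ 00$ & $h\ \ m^i$\\
$f^i_0,\ f^i_1,\ f^i_2$ & $00,\ 10,\ 01$ & $m^i\ \ h$\\
$a^i$ & $00$ & $m^i\ \ o^i$\\
$b^i$ & $11$ & $o^i\ \ m^i$
\end{tabular}

\medskip
\begin{tabular}{c|c|c|l}
school & capacity & minimum quotas & priority ordering\\ \hline
$d$ & 3 & $(1,1)$ & $z_1\ z_2\ z_0\ p$\\
$c$ & 4 & $(1,1)$ & $x_1\ x_2\ p\ w\ l_1\ l_2$\\
$m^i$ & 4 & $(1,1)$ & $g^i_1\ g^i_2\ b^i\ a^i\ f^i_1\ f^i_2\ f^i_0$\\
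$o^i$ & 1 & $(0,0)$ & $a^i\ b^i$\\
$h$ & 7 & $(0,0)$ & $W\ z_1\ z_2\ g^2_1\ g^2_2\ z_0\ g^1_1\ g^1_2\ x_1\ x_2$
\end{tabular}
\end{table}

\begin{proposition}\label{prop:c}
The instance in Table~\ref{tab:cross}, which has two types and no maximum quotas, is feasible and has no stable outcome.
\end{proposition}

\begin{proof}
Assigning $z_1,z_2$ to $d$, $l_1,l_2$ to $c$ and $f^i_1,f^i_2$ to $m^i$ is feasible. Suppose that $X$ is a stable outcome.

A student is needed only if she is the sole holder of a type at her school. So each school has at most two needed students, and none of them has type $00$. A student who is not needed can be replaced by anyone, and a student of type $11$ can replace anyone.

Every student in $W$ is matched, because these are the top seven students at $h$. Every student $x_k$ and $g^i_k$ is matched as well. Indeed, she is among the top two at a school with four seats. If that school is full without her, it holds at least three students of lower priority, and one of them is not needed.

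Let $n_i$ be the number of students $g^i_k$ at $m^i$, and let $n_i+\sigma_i$ be the number of students $f^i_k$ at $h$.

\begin{lemma}\label{lem:amp}
We have $\sigma_i\in\{0,1\}$. If $n_i=0$ then $\sigma_i=0$, and if $n_i=2$ then $\sigma_i=1$.
\end{lemma}

\begin{proof}
We drop the index $i$. The students $a,f_0,f_1,f_2$ rank $m$ first and are free anywhere else. So $m$ is full if any of them is missing from it. Also, if $f_0$ is at $m$ then all four are, since each of the others could replace $f_0$.

Let $n=0$, and suppose some $f_k$ is not at $m$. Then $m$ is full and does not hold $f_0$, so it holds $\{a,b,f_1,f_2\}$. Now $b$ is free and $o$ is empty, so $(b,o)$ blocks. Hence $\sigma=0$.

Let $n=1$. If all three students $f_k$ were at $m$, it would hold five students. If none were, it would not be full. So one or two of them are at $h$, and $\sigma\in\{0,1\}$.

Let $n=2$. If $b$ is not at $m$, the quotas force $m$ to hold $\{g_1,g_2,f_1,f_2\}$. Then $a$ is at $o$, so $b$ is unmatched, and $(b,m)$ blocks. Hence $b$ is at $m$. No $f_k$ is then needed, so the last seat belongs to $a$. All three students $f_k$ are at $h$, and $\sigma=1$. \qed
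\end{proof}

Let $\xi$ be the number of students among $x_1,x_2,w$ at $h$, and let $\zeta$ be the number among $z_0,z_1,z_2$. For each $i$, the students $g^i_k$ and $f^i_k$ take $2+\sigma_i$ seats of $h$. Hence
\begin{equation}\label{eq:load}
\sigma_1+\sigma_2+\xi+\zeta\le 3,\quad\text{with equality if and only if $h$ is full.}
\end{equation}
Stability also gives the following fact.
\begin{quote}
$(*)$\quad If a free student ranks $h$ first and is not at $h$, then $h$ is full and holds nobody of lower priority.
\end{quote}

\emph{Case 1: $p$ is at $d$.} Then $z_0,z_1,z_2$ are free. The quotas force $l_1$ and $l_2$ to be at $c$. This leaves only two seats of $c$ for $x_1,x_2,w$, so $\xi\ge1$.

If $z_0$ were at $h$, then $(*)$ would give $\zeta=3$, contradicting~\eqref{eq:load}. So $z_0$ is not at $h$. By $(*)$, neither $g^1_1$ nor $g^1_2$ is at $h$, so $\sigma_1=1$ by Lemma~\ref{lem:amp}. Now~\eqref{eq:load} gives $\zeta\le1$, so one of $z_1,z_2$ is not at $h$. By $(*)$, neither $g^2_1$ nor $g^2_2$ is at $h$, so $\sigma_2=1$. Now~\eqref{eq:load} gives $\zeta=0$.

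School $d$ has three seats and holds $p$, so some $z_k$ is unmatched. Either $d$ has a vacant seat, or she can replace $p$ to form the admissible set $\{z_0,z_1,z_2\}$. Thus $(z_k,d)$ blocks.

\emph{Case 2: $p$ is not at $d$.} The quotas force $z_1$ and $z_2$ to be at $d$, so $\zeta\le1$. Student $p$ is at $c$, since she is third in its ordering and can replace anyone. Then $l_1$ and $l_2$ are not needed, so $w$, who is fourth, is also at $c$.

Suppose that $x_2$ is not at $h$. Then $\xi\le1$, and $h$ is full by $(*)$. We show that the sum in~\eqref{eq:load} is at most $2$, which is a contradiction. If $\sigma_2=1$, then some $g^2_k$ is not at $h$, and $(*)$ gives $\xi=\zeta=0$. If $\sigma_2=0$ and $\sigma_1=1$, then some $g^1_k$ is not at $h$, and $(*)$ gives $\xi=0$. If $\sigma_1=\sigma_2=0$, the sum is $\xi+\zeta\le2$.

So $x_2$ is at $h$, and by $(*)$ so are $x_1$ and $z_0$. The only students left for the four seats of $c$ are $p,w,l_1,l_2$, so all four are there. Hence $p$ is free. School $d$ holds only $z_1$ and $z_2$, so $(p,d)$ blocks.

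Both cases contradict stability, which proves Proposition~\ref{prop:c}. \qed
\end{proof}

\section{Complexity Results}\label{sec:complexity}

For fixed $\Sigma$, the existence problem is in NP, as observed in~\cite{CGH}. To test whether a student can enter a school, it suffices to try all possible numbers of displaced students of each type vector. There are at most $(|S|+1)^{|V|}$ possibilities.

\subsection*{Clash-free type systems}

By Section~\ref{sec:pos}, a stable outcome exists here exactly when a feasible one does. It remains to determine the complexity of feasibility, for which the arguments are standard. Hardness for a bounded number of types appears in~\cite{CGH}. We give a short reduction because we may use neither maximum quotas nor students of type $00$.

\begin{proposition}\label{prop:feas}
If $\Sigma$ is laminar, then in polynomial time we can find a feasible outcome of a $\Sigma$-instance or decide that none exists. If $\Sigma$ is clash-free but not laminar, then deciding feasibility is NP-hard.
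\end{proposition}

\begin{proof}
If $\Sigma$ is laminar, the sets $S^t$ together with $S$ form a tree under inclusion. Build a network with one copy of this tree for each school, directed towards the root and then to a common sink. The arc leaving a set carries the school's bounds on that set. Each student receives at most one unit from a source. She can send it to the smallest set containing her at any school with which she has a contract. Feasible outcomes correspond to integral feasible flows.

If $\Sigma$ is clash-free but not laminar, two types in $\Tmin$ partially overlap. We reduce from \textsc{3-Dimensional Matching}~\cite{Karp}. Let $U_1,U_2,U_3$ be disjoint sets of size $n$, and let each element $u$ lie in $\deg(u)\ge1$ of the given triples. Each triple becomes a school with capacity $2$ and minimum quotas $(1,1)$. Create one student of type $11$ for each $u\in U_1$. Create $\deg(u)-1$ students of type $10$ for each $u\in U_2$, and $\deg(u)-1$ students of type $01$ for each $u\in U_3$. The students of $u$ have contracts with the triples containing $u$.

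Given a perfect matching, send the students of type $11$ to its triples. The other students suffice to give every remaining triple one student of type $10$ and one of type $01$.

Conversely, given a feasible outcome, let $N$ be the set of triples that hold a student of type $11$. Then $|N|\le n$. Every $u\in U_2\cup U_3$ lies in a triple of $N$, since otherwise $\deg(u)$ schools would each require a student of $u$. So $|N|=n$, and all students of type $11$ are used. Thus $N$ also covers $U_1$ and is a perfect matching. \qed
\end{proof}

\subsection*{Type systems with a clash}

\begin{proposition}\label{prop:hard}
If $\Sigma$ has a clash, then it is NP-hard to decide whether a $\Sigma$-instance has a stable outcome, even when a feasible outcome is given.
\end{proposition}

\begin{proof}
Take a feasible $\Sigma$-instance without a stable outcome from Section~\ref{sec:neg}, and an inclusion-minimal feasible outcome of it. If we delete all unmatched students, this outcome becomes stable, because every remaining student is needed. Now restore the deleted students one at a time. At some point we obtain an instance $G$ and a student $r$ such that $G$ has no stable outcome, while $G$ without $r$ has a stable outcome $Z$.

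We reduce from the version of \textsc{Sat} in which every variable occurs once positively and twice negatively. This version is NP-hard: as in~\cite{Tovey}, give each occurrence its own variable and tie the copies together by a cycle of implications, and then flip signs where necessary.

For each occurrence of a literal, create a \emph{literal student}. For each clause $j$, create a copy $G_j$ of $G$ with distinguished student $r_j$, and a \emph{clause school} $e_j$ without quotas. The capacity of $e_j$ is the number of literals in the clause. It ranks their literal students first and $r_j$ last. Put $e_j$ at the top of the list of $r_j$.

For each variable, let $p$ be the student of its positive occurrence, and let $n_1,n_2$ be the students of its negative occurrences. Each has a contract with her clause school and with one school of the variable gadget below. We call her \emph{kept} if she is at the latter. Each gadget has a \emph{true state}, which keeps exactly $p$, and a \emph{false state}, which keeps exactly $n_1$ and $n_2$.

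\begin{enumerate}
\item[(a)] There are schools $v_1,\dots,v_4$ with capacity $2$ and maximum quotas $(1,1)$, with indices taken modulo $4$. There are extra students $y_1,y_3$ of type $11$ and $y_2,y_4$ of type $10$, and $y_i$ has the list $v_i,v_{i+1}$. The students $n_1,p,n_2$ have type $01$ and rank $v_1,v_2,v_3$ first, respectively. School $v_i$ ranks $y_{i-1}$ first and $y_i$ second. Each $y_i$ is at $v_i$ in the true state and at $v_{i+1}$ in the false state.
\item[(b)] There is one school $v$ with capacity $2$, minimum quota $1$ for the first type and maximum quota $1$ for the second. The students $p,n_1,n_2$ have types $11,10,01$. Students $p$ and $n_1$ prefer their clause schools, and $n_2$ prefers $v$.
\item[(c)] There is one school $v$ with capacity $3$ and minimum quotas $(1,1)$. The students $p,n_1,n_2$ have types $11,10,01$, and all prefer their clause schools.
\end{enumerate}

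We obtain a feasible outcome by putting every gadget in its true state, sending the other literal students to their clause schools, and using $Z$ in every $G_j$ with $r_j$ unmatched.

Suppose the formula has a satisfying assignment. Put each gadget in the corresponding state, send the other literal students to their clause schools, and use $Z$ in every $G_j$. Each clause has a kept student, so we can also assign $r_j$ to $e_j$. Then no student of $G_j$ blocks. In gadgets (b) and (c), every kept student who prefers her clause school is needed. The only other student there who misses her first choice is $n_2$ in the true state of (b), and she cannot enter $v$. In gadget (a), a student who misses her first choice shares a type with a student of higher priority at that school, so she cannot enter. The outcome is therefore stable.

Conversely, consider a stable outcome. Every $r_j$ is at $e_j$, as otherwise its restriction to $G_j$ would be a stable outcome of $G$. So some literal student of clause $j$ is not at $e_j$. She could replace $r_j$, so she is not unmatched and must be kept. It now suffices to show that $p$ and $n_k$ are never both kept. Then setting each variable to true exactly when its student $p$ is kept satisfies the formula.

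In (c), and in (b) for $k=1$, student $n_k$ would be free and would block with her clause school. In (b) for $k=2$, the maximum quota would be violated. In (a), every $y_i$ is matched because she has top priority at $v_{i+1}$, and no school holds two of these students. So either every $y_i$ is at $v_i$, or every $y_i$ is at $v_{i+1}$. In the first case $v_1$ and $v_3$ hold students of type $11$, which excludes $n_1$ and $n_2$. In the second case $v_2$ does, which excludes $p$. \qed
\end{proof}

\section{Design of Strategy-proof Mechanisms}\label{sec:sp}

In a clash-free system that is not laminar, one arriving student can set two placeholders free. This does no harm to stability. We now show that it does rule out strategy-proofness, and that laminar systems have no such problem.

\subsection*{Laminar type systems}

We use a result of Hatfield and Milgrom~\cite{HM} on matching with contracts. Suppose that each school's choice rule is substitutable (a refused contract stays refused when more are offered) and satisfies the law of aggregate demand (offering more contracts never reduces the number chosen). Then student-proposing deferred acceptance is strategy-proof for students. When it ends, each school holds its choice from all the offers it has received, and each student has offered every contract she prefers to her own.

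\begin{proposition}\label{prop:sp}
If $\Sigma$ is laminar, then every feasible $\Sigma$-market has a stable and strategy-proof mechanism.
\end{proposition}

\begin{proof}
Fix a feasible outcome $X^0$ independently of the reports. Give each school $c$ its own set $D_c$ of $q_c$ dummy students, and let
\[
\F_c^+=\{Z\subseteq S\cup D_c: |Z|=q_c,\ Z\cap S\in\F_c\}.
\]
This family is non-empty and is defined by bounds on a laminar family of sets. By Lemmas~\ref{lem:exchange} and~\ref{lem:matroid}, it is the family of bases of a matroid.

Build a market with three kinds of contracts: the \emph{ordinary} contracts $\mathcal X$, a \emph{dummy} contract between $c$ and each member of $D_c$, and a \emph{placeholder} copy of each contract in $X^0$. In the matroid of $c$, identify each contract with its student, so that two contracts of one student are parallel. School $c$ scans its ordinary offers in order of priority, then its dummy offers, then its placeholder offers, using fixed orders within the last two groups. It keeps each offer that is not spanned by those already kept. An offer is refused exactly when the earlier offers span it, so this rule is substitutable. The number of offers kept is their rank, so the law of aggregate demand holds.

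Each student ranks her placeholder contract first, if she has one, followed by her ordinary contracts in the reported order. The mechanism runs deferred acceptance, deletes the dummies, and forgets the kinds of the contracts.

Every school receives all of its dummy and placeholder offers, and these contain a base. So it ends with a base, and the outcome is feasible.

Suppose $s$ ends with a placeholder contract at $c$ and is free. Since $s$ takes one of the $q_c$ seats, some dummy $\delta\in D_c$ was refused. Replacing $s$ by $\delta$ gives a base. But $\delta$ is spanned by contracts kept before it, and the contract of $s$ is not among them. This is a contradiction. So a free student $s$ has an ordinary contract or none. If she prefers $c$, her ordinary contract with $c$ was refused. She is then spanned by students at $c$ of higher priority, and cannot enter. Hence the outcome is stable.

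Finally, compare two reports of a student, with the other reports fixed. Both rankings put her placeholder contract first, if she has one. By strategy-proofness in the extended market, she obtains it under both reports or under neither. In the first case her school does not change. In the second case strategy-proofness in the extended market applies directly. \qed
\end{proof}

\subsection*{Non-laminar type systems}

If $\Sigma$ has a clash, then by Section~\ref{sec:neg} some feasible market has no stable mechanism at all. The next proposition covers all other non-laminar systems, and so completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nosp}
If two types in $\Tmin$ partially overlap, then some feasible $\Sigma$-market has no stable and strategy-proof mechanism.
\end{proposition}

\begin{proof}
There are two schools $d_1,d_2$ with capacity $3$ and minimum quotas $(1,1)$. There are students $p$ of type $11$, $a_1,a_2$ of type $10$, and $b_1,b_2$ of type $01$. For each $y$ among these five students, add a student $u_y$ of type $10$ and two one-seat schools $o_y,e_y$ without quotas. The contracts and the initial reports are as follows, where $\{i,j\}=\{1,2\}$.
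\[
\begin{array}{ll}
p: o_p\ \ d_1\ \ d_2\qquad\qquad & a_i: o_{a_i}\ \ d_i\ \ o_{a_j}\ \ o_{b_j}\ \ o_p\\
u_y: e_y\ \ o_y & b_i: o_{b_i}\ \ d_i\ \ e_{a_j}\ \ e_{b_j}\ \ e_p
\end{array}
\]
School $o_y$ ranks $y$ last and $u_y$ second to last. School $e_y$ ranks $u_y$ last. The market is feasible, and each $d_i$ has room for all three of its applicants.

Suppose there is a stable and strategy-proof mechanism. Choose $i$ such that it does not assign $p$ to $d_i$ at the initial profile. Write $a,b,d$ for $a_i,b_i,d_i$, and $a',b',d'$ for $a_j,b_j,d_j$. Say that a profile is \emph{locked} if the mechanism does not assign $p$ to $d$. At a locked profile, the quotas force $a$ and $b$ to be at $d$. We change reports one at a time, keeping the profile locked, until the outcome cannot be stable.

Students $a',b',u_a,u_b$ never change their reports. So, by stability, $a'$ is always at $o_{a'}$ or $d'$, and $b'$ is always at $o_{b'}$ or $d'$. It follows that $u_a$ and $u_b$ are always at $e_a$ and $e_b$. These four are the only students who can outrank $a$ or $b$ at a one-seat school, and none of them is ever at a school where she does so. We obtain two facts.
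\begin{enumerate}
\item[i)] At a profile that is not locked, $a$ and $b$ are free, and each gets her first choice.
\item[ii)] At a locked profile, each of $u_{a'},u_{b'},u_p$ gets her first choice.
\end{enumerate}

\emph{Changing the reports of $a$ and $b$.} At a locked profile, let $a$ switch to a report whose first choice is a school that she currently ranks above $d$. The new profile is locked, since otherwise by i) the switch would be a profitable manipulation. The same holds for $b$. In this way either of them can make any of her one-seat schools her first choice. She first moves it to second place, keeping her current first choice, and then moves it to first place.

\emph{Changing the report of $u_y$, for $y\in\{a',b',p\}$.} Start from a locked profile at which $u_y$ ranks $e_y$ first. As above, let $a$ rank $o_y$ first and let $b$ rank $e_y$ first. The profile is still locked, so $u_y$ is at $e_y$. Now let $u_y$ rank $o_y$ first. She remains matched, since otherwise she would gain by returning to her previous report. If the new profile were not locked, then by i) students $a$ and $b$ would occupy both of her schools. So it is locked.

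Make this change for $y=a'$ and then for $y=b'$. By ii), at this profile and at every later locked profile, $u_{a'}$ and $u_{b'}$ hold $o_{a'}$ and $o_{b'}$. So $a'$ and $b'$ are at $d'$, and $p$ is free. At present $u_p$ is at $e_p$, so nobody competes for $o_p$, and $p$ gets it. Let $p$ report $o_p,d,d'$. She still gets $o_p$, since otherwise she would gain by returning to her previous report. The profile is thus locked.

Finally, make the change for $y=p$. The profile is locked and $u_p$ holds $o_p$, so $p$ is at $d'$ or unmatched. She is free and $d$ has a vacant seat. Hence $(p,d)$ blocks, a contradiction. \qed
\end{proof}

\section{Summary and Discussion}

Under the stability concept of~\cite{AGSW}, feasibility guarantees stability exactly for clash-free type systems. With maximum quotas alone this means that the types are laminar. With minimum quotas alone it means only that no two types cross. Strategy-proofness in every feasible market requires laminarity, and so does polynomial-time decidability unless $\mathrm P=\mathrm{NP}$.

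The reduction of~\cite{AGSW} to hospital-doctor matching with regional quotas maps stable outcomes to outcomes that are stable with regional priorities. Our existence result therefore carries over to the images of feasible clash-free instances. We make no such claim for the negative results, because the converse implication stated in~\cite{AGSW} does not hold. A doctor can displace only doctors of the same hospital, and the reduction puts different type vectors in different hospitals. So if two students with different vectors compete for one seat, giving it to the student of lower priority is stable in the image but not in the original instance.

Two questions remain open. The first is whether a randomized mechanism can be strategy-proof and always stable for clash-free systems. The second concerns crossing minimum quotas: how small a change in capacities is enough to restore a stable outcome in every feasible instance?

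\begin{thebibliography}{99}

\bibitem{AT} O.~Ayg\"un and B.~Turhan. Affirmative action in India with hierarchical reservations. arXiv:2602.09189, 2026.

\bibitem{AGSW} H.~Aziz, S.~Gaspers, Z.~Sun, and T.~Walsh. From matching with diversity constraints to matching with regional quotas. In \emph{Proc. AAMAS}, 2019. Revised version: arXiv:2002.06748, 2020.

\bibitem{CGH} J.~Chen, R.~Ganian, and T.~Hamm. Stable matchings with diversity constraints: Affirmative action is beyond NP. In \emph{Proc. IJCAI}, pages 146--152, 2020.

\bibitem{Csaji} G.~Cs\'aji. A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems. arXiv:2304.02558, 2023.

\bibitem{EHYY} L.~Ehlers, I.~E. Hafalir, M.~B. Yenmez, and M.~A. Yildirim. School choice with controlled choice constraints: Hard bounds versus soft bounds. \emph{Journal of Economic Theory}, 153:648--683, 2014.

\bibitem{Fleiner} T.~Fleiner. A matroid generalization of the stable matching polytope. In \emph{Proc. IPCO}, pages 105--114, 2001.

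\bibitem{FK} T.~Fleiner and N.~Kamiyama. A matroid approach to stable matchings with lower quotas. \emph{Mathematics of Operations Research}, 41(2):734--744, 2016.

\bibitem{Frank} A.~Frank. \emph{Connections in Combinatorial Optimization}. Oxford University Press, 2011.

\bibitem{HM} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95(4):913--935, 2005.

\bibitem{Huang} C.-C. Huang. Classified stable matching. In \emph{Proc. SODA}, pages 1235--1253, 2010.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KLNN} P.~Krishnaa, G.~Limaye, M.~Nasre, and P.~Nimbhorkar. Envy-freeness and relaxed stability under lower quotas. arXiv:1910.07159, 2019.

\bibitem{NNR} M.~Nasre, P.~Nimbhorkar, and K.~Ranjan. Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325, 2023.

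\bibitem{SY} T.~S\"onmez and M.~B. Yenmez. Affirmative action with overlapping reserves. Working paper, Boston College, 2020.

\bibitem{Tom} K.~Tomoeda. Finding a stable matching under type-specific minimum quotas. \emph{Journal of Economic Theory}, 176:81--117, 2018.

\bibitem{Tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\bibitem{Yokoi} Y.~Yokoi. A generalized polymatroid approach to stable matchings with lower quotas. \emph{Mathematics of Operations Research}, 42(1):238--255, 2017.

\end{thebibliography}

\end{document}
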